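\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\DeclareMathAlphabet{\itbf}{OML}{cmm}{b}{it}
\def\bx{{{\itbf x}}}
\def\by{{{\itbf y}}}
\def\bz{{{\itbf z}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\K}{{\kappa}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}_3}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pO}{{\partial\Omega}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
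\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{The Number of Incident Waves Needed for Topological Derivative Based Localization of a Small Electromagnetic Inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many incident directions the filtered topological derivative needs in order to have its global maximum at a small electromagnetic inclusion, when the tangential magnetic field is recorded on the boundary of a smooth domain and the wavenumber $\K$ is large. The answer depends on the shape of the boundary. For an isotropic inclusion, one direction suffices in every domain outside a discrete set of positions, and three orthogonal directions suffice at every position with respect to which the domain is strictly star-shaped. The error is then $O(\K^{-2})$, and its leading term is computed. In convex and in real analytic domains, one direction locates an inclusion of any shape at every position. In general, however, no fixed set of directions works, because the boundary can create a spurious peak that exceeds the true one by an arbitrary factor. To cover all wavenumbers up to $K$, a number of directions of order $\log K$ is always sufficient, and in some domains it is necessary.
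\end{abstract}

\section{Introduction}

Topological derivative based imaging estimates the position of a small inclusion by the point at which an infinitesimal trial inclusion lowers a misfit functional the most. \citet{AGJK} analyzed this estimate for the Helmholtz equation and showed that, in a bounded domain, the data should first be filtered by a boundary integral operator. Elasticity was treated in \cite{TDelastic}. For the Maxwell equations, \citet{Wahab} introduced a filtered misfit of the tangential magnetic field and expressed the resulting image through the imaginary part of the dyadic Green's function.

That expression rests on two approximations. The first replaces a boundary integral of two tangential Green's functions by its Helmholtz--Kirchhoff value. It is established for fixed points in a ball of growing radius, and is then used in a general domain. The second replaces an average over $n$ incident directions by an integral over the sphere, for an unspecified large $n$. One is led to ask how large $n$ has to be for the maximum of the image to lie at the inclusion, and whether the answer depends on the domain.

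We have not found this question in the literature. The far field theories of \citet{Bellis} and \citet{WAAZ} involve no measurement boundary. \citet{BC} and \citet{Bonnet} justify the sign of the topological derivative for scalar waves and data at finite distance, and the decay of the image is studied in \cite{BC} for large measurement spheres. The high frequency analysis of \citet{GP} concerns extended obstacles. For scalar waves it is known that approximations of Helmholtz--Kirchhoff type cause amplitude errors and artifacts \cite{WF}, and \citet{Fannjiang} observed that the focal spot of a time reversal mirror is usually displaced from the source. To our knowledge, none of these works controls the position of the global maximum in a general domain.

In this article the image of \cite{Wahab} is studied without either approximation, at large wavenumber $\K$, and the maximum is sought over the whole closed domain. Each direction is used with its two polarizations. The results are as follows.
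\begin{enumerate}
\item One direction locates an isotropic inclusion in any smooth domain, except at finitely many positions in each compact set. In convex and real analytic domains there are no exceptions, and the inclusion may have any shape (Theorem \ref{one}).
\item Three orthogonal directions locate an isotropic inclusion whenever the domain is strictly star-shaped with respect to it (Theorem \ref{three}).
\item In any smooth domain, $C\log K$ directions locate any inclusion at all wavenumbers up to $K$ (Theorem \ref{upper}). This order is sharp. There are domains diffeomorphic to a ball in which \emph{every} set of $n$ directions fails somewhere in each band $[\K_1,C12^n\K_1]$ with $\K_1$ large (Theorem \ref{lower}).
\end{enumerate}
In the positive results the error is $O(\K^{-1})$, and $O(\K^{-2})$ for isotropic inclusions. We compute the leading term of the latter and show that it is present in every domain.

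The failures are due to parts of the boundary that lie on hyperboloids with one focus at the inclusion. The virtual focus of a hyperboloid is classical in optics (see, for instance, \cite{Pittman}), and mirror artifacts are familiar in radar imaging \cite{NC,SU}. What has to be decided here is whether a mirror peak can be \emph{higher} than the true one. For an isotropic inclusion we show that a plane cannot achieve this, that a star-shaped boundary cannot under three orthogonal directions, and that a stack of confocal sheets can. The logarithmic upper bound combines an estimate up to the boundary with the usual sidelobe bound for random arrays \cite{Steinberg,FYS}. The lower bound uses Dirichlet's approximation theorem in the way that Bohr did for Dirichlet series; see \cite[Chapter 8]{Titchmarsh}.

Section \ref{form} sets up the problem. The image is analyzed near the inclusion in Section \ref{local} and away from it in Section \ref{mirror}. Section \ref{few} treats one and three directions, and Section \ref{many} proves the logarithmic law. Section \ref{conc} contains closing remarks, and a kernel estimate is proved in the appendix.

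\section{Mathematical formulation}\label{form}

This section recalls the imaging functional, defines the localization error and records the properties of the kernels that will be needed.

\subsection{Notation}

Throughout, $\Omega\subset\RR^3$ is a bounded domain with connected $C^\infty$ boundary, outward unit normal $\nu$ and surface measure $d\sigma$. The area of a set $\Sigma$ is $|\Sigma|$, and $\|\cdot\|$ is the Frobenius norm. For a unit vector $\bv$ we put $\bP_\bv:=\bI-\bv\bv^T$, and $[\bv]$ is the matrix of $\bw\mapsto\bv\times\bw$. We write
$$
r_\bx(\bz):=|\bz-\bx|,\qquad \bu_\bx(\bz):=\frac{\bz-\bx}{|\bz-\bx|},\qquad \cos\alpha:=|\bu_\bx\cdot\nu|,\quad \alpha\in[0,\pi/2].
$$
Since the area of $\pO$ inside a ball of radius $t$ is at most $Ct^2$,
\begin{equation}\label{L32}
\sup_{\by\in\RR^3}\int_\pO r_\by^{-3/2}\,d\sigma<\infty .
\end{equation}
For $\bx\in\Omega$ the map $\bu_\bx:\pO\to\Sp$ is onto and has Jacobian $r_\bx^{-2}\cos\alpha$. Hence
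\begin{equation}\label{area}
\int_\pO\chi(\bu_\bx)\frac{\cos\alpha}{r_\bx^2}\,d\sigma\geq\int_{\Sp}\chi(\bv)\,d\bv\qquad\text{for every Borel function }\chi\geq0 .
\end{equation}

\subsection{Problem formulation}

The domain $\Omega$ has parameters $(\epsilon_0,\mu_0)$ and wavenumber $\K$. It contains an inclusion $\bx+\rho B_D$ with positive parameters $(\epsilon_1,\mu_1)$. As in \cite{Wahab}, the inclusion is either \emph{permeable} ($\epsilon_1=\epsilon_0$, $\mu_1\neq\mu_0$) or \emph{dielectric} ($\mu_1=\mu_0$, $\epsilon_1\neq\epsilon_0$). All results hold in both cases. The polarization tensor $\bM$ of $B_D$ is real, symmetric and positive definite \cite{AK}, and $\lambda$ denotes its least eigenvalue. The inclusion is \emph{isotropic} if $\bM$ is a multiple of $\bI$, as it is for a ball. A positive factor plays no role, so we then write $\bM=\bI$.

An \emph{illumination} is a finite list $\Theta=(\theta_1,\dots,\theta_n)$ of unit vectors, and $\langle f_\theta\rangle_\Theta:=n^{-1}\sum_jf_{\theta_j}$. It is \emph{balanced} if $\langle\bP_\theta\rangle_\Theta=\frac23\bI$. Three orthogonal directions form a balanced illumination. Each $\theta$ gives two plane waves $\mathbf{H}_0=\theta^{\perp,\ell}e^{i\K\theta\cdot\bz}$, where $\theta^{\perp,1},\theta^{\perp,2}$ is an orthonormal basis of $\theta^\perp$. For each of them the boundary value $(\nabla\times\mathbf{H}_0)\times\nu$ is imposed on $\pO$, and the trace $\mathbf{H}_\rho\times\nu$ of the resulting magnetic field is recorded.

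The trial inclusion is a ball of radius $\delta$ centered at a search point $\by$. It is of the same type as the true inclusion and its contrast has the same sign. If $\mathbf{H}_\delta$ is the corresponding field and $\mathcal{P}^\K$ is the magnetic dipole operator of $\pO$, the filtered misfit is
$$
\mathcal{H}_f=\frac12\int_\pO\Big|\Big(\frac12{\rm Id}-\mathcal{P}^\K\Big)\big[(\mathbf{H}_\rho-\mathbf{H}_\delta)\times\nu\big]\Big|^2d\sigma .
$$
The imaging functional $\partial_T\mathcal{H}_f(\by)$ is $-\partial\mathcal{H}_f/\partial(\delta^3)$ at $\delta=0$, summed over the polarizations and averaged over $\Theta$.

With $r=r_\bx$ and $\bu=\bu_\bx$, define in the permeable case
\begin{equation}\label{Gmu}
\bG_\bx:=\Big(\bI+\frac{\nabla\nabla^T}{\K^2}\Big)\frac{e^{i\K r}}{r}
=\frac{e^{i\K r}}{r}\Big(\bP_\bu+\frac{i\K r-1}{\K^2r^2}(\bI-3\bu\bu^T)\Big),\qquad \bB_\bx:=\bP_\nu\bP_\bu,
\end{equation}
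and in the dielectric case
\begin{equation}\label{Geps}
\bG_\bx:=\frac1{i\K}\nabla\times\Big(\frac{e^{i\K r}}{r}\bI\Big)=\frac{e^{i\K r}}{r}\Big(1+\frac{i}{\K r}\Big)[\bu],\qquad \bB_\bx:=\bP_\nu[\bu].
\end{equation}
Set
$$
\cR_\K(\by,\bx):=\int_\pO\overline{\bG_\by}^{\,T}\bP_\nu\bG_\bx\,d\sigma,\qquad
\bJ_\Theta(\xi):=\big\langle e^{-i\theta\cdot\xi}\bP_\theta\big\rangle_\Theta .
$$
The kernels $\cR_1$ and $\cR_2$ of \cite{Wahab} equal $(\epsilon_0/4\pi)^2\cR_\K$ in the respective cases. We call
\begin{equation}\label{image}
\cI_{\K,\Theta}(\by,\bx):=\Re e\,\tr\Big(\cR_\K(\by,\bx)\,\bM\,\bJ_\Theta\big(\K(\by-\bx)\big)\Big)
\end{equation}
the \emph{image}. The next statement is the expansion obtained in \cite{Wahab} from the asymptotic formula of \cite{AVV}, before the two approximations mentioned in the introduction are made.

\begin{lem}[See {\cite[Sections 3 and 4.1]{Wahab}}]\label{expansion}
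Fix $\K$ outside the discrete set of resonances of the background problem. There is a constant $c>0$, independent of $\bx$ and $\by$, such that
$$
\partial_T\mathcal{H}_f(\by)=c\,\rho^3\,\cI_{\K,\Theta}(\by,\bx)+O(\rho^4)\qquad\text{as }\rho\to0,
$$
locally uniformly in $\by\in\Omega$.
\end{lem}

Thus, on any compact search region in $\Omega$, the maximizers of $\partial_T\mathcal{H}_f$ accumulate at those of the image as $\rho\to0$. We take this limit first and work with \eqref{image}, which is defined for all $\K>0$. By Lemma \ref{kernel} below, it extends continuously to $\by\in\overline\Omega$.

\begin{defn}[Localization error]
Let $X\subset\Omega$ be a compact set of possible positions. Then
$$
\err(\K,\Theta;X):=\sup\big\{|\by-\bx|\;:\;\bx\in X,\ \by\text{ maximizes }\cI_{\K,\Theta}(\cdot,\bx)\text{ over }\overline\Omega\big\}.
$$
\end{defn}

\subsubsection*{Problem}
\textit{How many directions must $\Theta$ contain for $\err(\K,\Theta;X)$ to be at most a constant times the wavelength?}

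\medskip
\noindent\textbf{Nota Bene.}\quad We always take $\K\geq1$. Constants may depend on $\Omega$, $X$ and $\bM$, but not on $\K$, $\Theta$ or $\bx\in X$. The image is unchanged when all lengths are multiplied by $t$ and $\K$ is divided by $t$. Large $\K$ therefore also describes a large domain probed at a fixed frequency.

\subsection{Tangential kernels}

The following lemma, proved in Appendix \ref{app}, is valid for search points up to the boundary.

\begin{lem}\label{kernel}
The kernel $\cR_\K(\cdot,\bx)$ extends continuously to $\overline\Omega$, and
\begin{equation}\label{Rapprox}
\cR_\K(\by,\bx)=\int_\pO e^{i\K(r_\bx-r_\by)}\frac{\bB_\by^T\bB_\bx}{r_\bx r_\by}\,d\sigma+O(\K^{-1/2})
\end{equation}
uniformly for $\bx\in X$ and $\by\in\overline\Omega$. In particular,
\begin{equation}\label{IJ}
|\cI_{\K,\Theta}(\by,\bx)|\leq C_1\big\|\bJ_\Theta\big(\K(\by-\bx)\big)\big\| .
\end{equation}
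\end{lem}

Let $\bS:=\bI-2\nu\nu^T$ be the reflection in the tangent plane of $\pO$.

\begin{lem}\label{algebra}
At each point of $\pO$ and for each unit vector $\theta$,
\begin{equation}\label{Bnorm}
\|\bB_\bx\|^2=1+\cos^2\alpha,\qquad \|\bB_\bx\bP_\theta\|^2\geq2|\theta\cdot\bu_\bx|\cos\alpha .
\end{equation}
If $\bu_\by=\bS\bu_\bx$ at that point, then $\|\bB_\by\|=\|\bB_\bx\|$ and
\begin{equation}\label{Bmirror}
\big|\tr(\bB_\by^T\bB_\bx\bP_\theta)\big|\leq\tfrac12\big(\|\bB_\bx\bP_\theta\|^2+\|\bB_\by\bP_\theta\|^2\big)\leq\|\bB_\bx\bP_\theta\|^2+\sin\alpha\cos\alpha .
\end{equation}
\end{lem}

\begin{proof}
Write $\bB=\bB_\bx$ and $\bu=\bu_\bx$. We have
\begin{equation}\label{BTB}
\bB^T\bB=\bP_\bu-\bw\bw^T,\qquad \bw=\bP_\bu\nu\ \text{(permeable)},\qquad \bw=\bu\times\nu\ \text{(dielectric)}.
\end{equation}
Since $|\bw|=\sin\alpha$, the trace is $1+\cos^2\alpha$. The map $\bB:\theta^\perp\to\nu^\perp$ consists of the projection onto $\bu^\perp$, possibly a rotation of that plane, and the projection onto $\nu^\perp$. The product of its two singular values is therefore $|\theta\cdot\bu|\cos\alpha$. This proves \eqref{Bnorm}.

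If $\bu_\by=\bS\bu$, the identities $\bP_{\bS\bu}=\bS\bP_\bu\bS$, $[\bS\bu]=-\bS[\bu]\bS$ and $\bP_\nu\bS=\bP_\nu$ give $\bB_\by=\pm\bB\bS$. The first inequality in \eqref{Bmirror} follows from the Cauchy--Schwarz inequality. For the second,
$$
\|\bB_\by\bP_\theta\|^2-\|\bB\bP_\theta\|^2=|\bB\theta|^2-|\bB\bS\theta|^2=4(\theta\cdot\nu)\,\bP_\nu\theta\cdot\bB^T\bB\nu .
$$
By \eqref{BTB}, the vector $\bB^T\bB\nu$ is $\cos^2\alpha\,\bP_\bu\nu$ or $\bP_\bu\nu$. As $|\bP_\nu\bP_\bu\nu|=\sin\alpha\cos\alpha$ and $|\theta\cdot\nu||\bP_\nu\theta|\leq\frac12$, the right side is at most $2\sin\alpha\cos\alpha$.
\end{proof}

\section{Resolution analysis near the inclusion}\label{local}

Here we describe the image within a bounded number of wavelengths of $\bx$.

\subsection{The focal spot}

Define
\begin{equation}\label{profile}
F_{\bx,\Theta}(\xi):=\Big\langle\int_\pO\cos\big((\bu_\bx-\theta)\cdot\xi\big)\,\frac{\tr(\bB_\bx^T\bB_\bx\bM\bP_\theta)}{r_\bx^2}\,d\sigma\Big\rangle_\Theta .
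\end{equation}

\begin{lem}\label{spot}
\begin{enumerate}
\item For each $L$, the difference $\cI_{\K,\Theta}(\bx+\xi/\K,\bx)-F_{\bx,\Theta}(\xi)$ and its derivatives of order at most two in $(\bx,\xi)$ are $O(\K^{-1})$ as $\K\to\infty$, uniformly for $|\xi|\leq L$, $\bx\in X$ and all $\Theta$.
\item There are $c_0,\K_0>0$ such that $\max_{\overline\Omega}\cI_{\K,\Theta}(\cdot,\bx)\geq c_0$ for all $\K\geq\K_0$, $\bx\in X$ and $\Theta$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\by=\bx+\xi/\K$ we have $\K(r_\bx-r_\by)=\xi\cdot(2\bz-\bx-\by)/(r_\bx+r_\by)$. By \eqref{Gmu} and \eqref{Geps}, the integrand of \eqref{image} is thus a smooth function of $(\bz,\bx,\xi,\theta,1/\K)$ up to $1/\K=0$. Its value there is the integrand of \eqref{profile}. This proves the first assertion.

For anisotropic $\bM$ the trace in \eqref{profile} need not be positive, so we isolate the forward direction. When $\theta=\bu_\bx$ the trace equals $\tr(\bB_\bx^T\bB_\bx\bM)\geq\lambda$. Hence it is at least $\lambda/2$ when $|\bu_\bx-\theta|\leq a$, for some $a\in(0,1)$ depending only on $\bM$. Let $\xi$ be a centered Gaussian vector with covariance $T^2\bI$. The expectation of the cosine in \eqref{profile} is $\exp(-T^2|\bu_\bx-\theta|^2/2)$. By \eqref{area},
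$$
\mathbb{E}\,F_{\bx,\Theta}(\xi)\geq\frac\lambda2\int_{|\bv-\theta|\leq a}e^{-T^2|\bv-\theta|^2/2}\,d\bv-Ce^{-T^2a^2/2}
=\frac{\pi\lambda}{T^2}\big(1-e^{-T^2a^2/2}\big)-Ce^{-T^2a^2/2}.
$$
Fix $T$ so that the right side is positive, and call it $3c_0$. The functions $F_{\bx,\Theta}$ are uniformly bounded. So there is an $L$, independent of $\bx$ and $\Theta$, with $\max_{|\xi|\leq L}F_{\bx,\Theta}\geq2c_0$. The second assertion now follows from the first.
\end{proof}

\subsection{Displacement of the peak}

For an isotropic inclusion put
$$
E_\theta(\bx):=\int_\pO\frac{\|\bB_\bx\bP_\theta\|^2}{r_\bx^2}\,d\sigma,\qquad
\mathbf{W}_\Theta(\bx):=\Big\langle\int_\pO(\bu_\bx-\theta)(\bu_\bx-\theta)^T\frac{\|\bB_\bx\bP_\theta\|^2}{r_\bx^2}\,d\sigma\Big\rangle_\Theta .
$$
Then $F_{\bx,\Theta}(0)=\langle E_\theta(\bx)\rangle_\Theta$, and the Hessian of $F_{\bx,\Theta}$ at $0$ is $-\mathbf{W}_\Theta(\bx)$.

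\begin{thm}\label{bias}
Let $\bM=\bI$ and $L>0$. If $\bx\in X$ and $\by$ is a maximizer of $\cI_{\K,\Theta}(\cdot,\bx)$ with $|\by-\bx|\leq L/\K$, then $|\by-\bx|\leq C_L\K^{-2}$ and
\begin{equation}\label{shift}
\by=\bx+\frac1{2\K^2}\mathbf{W}_\Theta(\bx)^{-1}\nabla\langle E_\theta\rangle_\Theta(\bx)+O_L(\K^{-3}).
\end{equation}
\end{thm}

\begin{proof}
We may assume that $\K$ is large. Write $F=F_{\bx,\Theta}$, and let $\varrho(\xi)$ be the difference in Lemma \ref{spot}. By \eqref{Bnorm} and \eqref{area},
$$
F(0)-F(\xi)\geq\Big\langle\int_{\Sp}\big(1-\cos((\bv-\theta)\cdot\xi)\big)\,2|\theta\cdot\bv|\,d\bv\Big\rangle_\Theta\geq c_L|\xi|^2,\qquad|\xi|\leq L .
$$
Indeed, the integral divided by $|\xi|^2$ extends to a positive continuous function of $(|\xi|,\xi/|\xi|,\theta)\in[0,L]\times\Sp\times\Sp$. In particular $\mathbf{W}_\Theta\geq2c_L\bI$.

For $\xi=\K(\by-\bx)$, maximality gives $c_L|\xi|^2\leq\varrho(\xi)-\varrho(0)\leq C|\xi|/\K$. So $|\xi|\leq C/\K$. Since $F$ is even,
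$$
0=\nabla F(\xi)+\nabla\varrho(\xi)=-\mathbf{W}_\Theta\,\xi+\nabla\varrho(0)+O(\K^{-2}).
$$
When $\bM=\bI$ the image is symmetric in $\bx$ and $\by$. Therefore
$$
\nabla\varrho(0)=\frac1{2\K}\nabla_\bx\big(\cI_{\K,\Theta}(\bx,\bx)\big)=\frac1{2\K}\nabla\langle E_\theta\rangle_\Theta(\bx)+O(\K^{-2}),
$$
and \eqref{shift} follows.
\end{proof}

If $\Theta$ is balanced, then $\langle E_\theta\rangle_\Theta=\frac23E$, where
\begin{equation}\label{energy}
E(\bx):=\int_\pO\frac{1+\cos^2\alpha}{r_\bx^2}\,d\sigma=\lim_{\K\to\infty}\tr\cR_\K(\bx,\bx).
\end{equation}
This is the Dirichlet integral of the radial projection $\bu_\bx:\pO\to\Sp$. The first part of the next result is an instance of the classical inequality between energy and area.

\begin{prop}\label{rigid}
We have $E(\bx)\geq8\pi$, with equality if and only if $\Omega$ is a ball centered at $\bx$. Moreover, $\nabla E\neq0$ almost everywhere in $\Omega$.
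\end{prop}

\begin{proof}
The inequality follows from $1+\cos^2\alpha\geq2\cos\alpha$ and \eqref{area}. Equality forces $\alpha\equiv0$, so that $r_\bx$ is constant on $\pO$. The converse is clear. With $p=(\bz-\bx)\cdot\nu$ we have $\Delta_\bx r_\bx^{-2}=2r_\bx^{-4}$ and $\Delta_\bx(p^2r_\bx^{-4})=2r_\bx^{-4}-4p^2r_\bx^{-6}$. Hence
$$
\Delta E(\bx)=4\int_\pO\frac{\sin^2\alpha}{r_\bx^4}\,d\sigma,
$$
which vanishes at one point at most. So the real analytic function $E$ is not constant.
\end{proof}

The Helmholtz--Kirchhoff approximation assigns the value $\frac{8\pi}3\bI$ to $\cR_\K(\bx,\bx)$. By Proposition \ref{rigid}, it becomes exact as $\K\to\infty$ only at the center of a ball.

\section{Analysis of mirror peaks}\label{mirror}

We next find out which parts of $\pO$ can support a maximum many wavelengths away from the inclusion.

A \emph{configuration} is a triple $\tau=(\bx,\by,\be)\in X\times\overline\Omega\times\Sp$ with $\by-\bx=|\by-\bx|\be$. The case $\by=\bx$ is allowed, so the configurations form a compact set. The \emph{axis} of $\tau$ is the line $\bx+\RR\be$, and its \emph{phase} is
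$$
\varphi_\tau(\bz):=\frac{\be\cdot(2\bz-\bx-\by)}{r_\bx(\bz)+r_\by(\bz)}
=\begin{cases}(r_\bx-r_\by)/|\by-\bx|,&\by\neq\bx,\\ \be\cdot\bu_\bx,&\by=\bx.\end{cases}
$$
Off the axis we have $|\varphi_\tau|<1$ and $\nabla\varphi_\tau\neq0$. The level set $\{\varphi_\tau=0\}$ lies in a plane. For $0<|a|<1$, the level set $\{\varphi_\tau=a\}$ is a sheet of a hyperboloid of revolution with foci $\bx,\by$ if $\by\neq\bx$, and a half-cone with apex $\bx$ if $\by=\bx$.

The \emph{mirror set} $\Sigma_\tau$ is the set of critical points of the restriction of $\varphi_\tau$ to $\pO\setminus\{\by\}$. We split it into
$$
\Sigma_\tau^0:=\Sigma_\tau\cap\{\varphi_\tau=0\},\qquad\Sigma_\tau':=\Sigma_\tau\setminus\Sigma^0_\tau .
$$
At a point of $\Sigma_\tau$ off the axis, $\nu$ is parallel to $\bu_\bx-\bu_\by$ if $\by\neq\bx$, and to $\bP_{\bu_\bx}\be$ if $\by=\bx$. The axis has zero area, so in both cases
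\begin{equation}\label{reflection}
\bu_\by=\bS\bu_\bx\qquad\text{almost everywhere on }\Sigma_\tau .
\end{equation}
Finally, put
$$
\Phi_\theta(\tau):=\int_{\Sigma_\tau}\frac{|\tr(\bB_\by^T\bB_\bx\bM\bP_\theta)|}{r_\bx r_\by}\,d\sigma .
$$

\begin{defn}
An \emph{escaping sequence} with limit $\tau$ consists of wavenumbers $\K_k$, illuminations $\Theta_k$ and configurations $\tau_k=(\bx_k,\by_k,\be_k)\to\tau$ such that $\by_k$ maximizes $\cI_{\K_k,\Theta_k}(\cdot,\bx_k)$ and $\K_k|\by_k-\bx_k|\to\infty$.
\end{defn}

Note that $\K_k\to\infty$ along such a sequence. By compactness, if a family of pairs $(\K,\Theta)$ admits no escaping sequence, then $\err(\K,\Theta;X)\leq C\K^{-1}$ on that family. If in addition $\bM=\bI$, Theorem \ref{bias} improves the bound to $C\K^{-2}$.

\begin{lem}\label{escape}
There is $c_1>0$ such that the limit $\tau=(\bx,\by,\be)$ of every escaping sequence satisfies
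\begin{equation}\label{mass}
\int_{\Sigma_\tau}\frac{d\sigma}{r_\bx r_\by}\geq c_1 .
\end{equation}
If $\bM=\bI$, then also $\by\neq\bx$ and
\begin{equation}\label{beats}
\limsup_{k\to\infty}\big\langle E_\theta(\bx)-\Phi_\theta(\tau)\big\rangle_{\Theta_k}\leq0 .
\end{equation}
\end{lem}

\begin{proof}
Put $t_k=\K_k|\by_k-\bx_k|$. The amplitudes in \eqref{Rapprox} at $(\by_k,\bx_k)$ converge almost everywhere to $\mathbf{A}:=\bB_\by^T\bB_\bx/(r_\bx r_\by)$. They are bounded in $L^{3/2}$ by \eqref{L32}, so they converge in $L^1$. Hence
$$
\cR_{\K_k}(\by_k,\bx_k)=\int_\pO e^{it_k\varphi_{\tau_k}}\mathbf{A}\,d\sigma+o(1).
$$
The set $U=\pO\setminus(\Sigma_\tau\cup\{\by\})$ is open in $\pO$. Let $\chi\in C_c^\infty(U)$. On the support of $\chi$, the phases $\varphi_{\tau_k}$ converge in $C^2$ to $\varphi_\tau$, whose tangential gradient does not vanish there. One integration by parts gives $\int e^{it_k\varphi_{\tau_k}}\chi\,d\sigma=O(1/t_k)$. Since $C_c^\infty(U)$ is dense in $L^1(U)$, the contribution of $U$ tends to zero. Therefore
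$$
\cI_{\K_k,\Theta_k}(\by_k,\bx_k)\leq\langle\Phi_\theta(\tau)\rangle_{\Theta_k}+o(1).
$$
The left side is at least $c_0$ for large $k$, and $|\tr(\bB_\by^T\bB_\bx\bM\bP_\theta)|\leq2\|\bM\|$. This gives \eqref{mass} with $c_1=c_0/(2\|\bM\|)$.

If $\bM=\bI$, the left side is also at least $\cI_{\K_k,\Theta_k}(\bx_k,\bx_k)=\langle E_\theta(\bx)\rangle_{\Theta_k}+o(1)$. This gives \eqref{beats}. Suppose that $\by=\bx$. Then $\cos\alpha=0$ almost everywhere on $\Sigma_\tau$ by \eqref{reflection}. So \eqref{Bnorm} and \eqref{area} yield, for every $\theta$,
$$
E_\theta(\bx)-\Phi_\theta(\tau)=\int_{\pO\setminus\Sigma_\tau}\frac{\|\bB_\bx\bP_\theta\|^2}{r_\bx^2}\,d\sigma\geq\int_{\Sp}2|\theta\cdot\bv|\,d\bv=4\pi,
$$
contrary to \eqref{beats}.
\end{proof}

A flat part of $\pO$ acts as a mirror for every position of the inclusion. A curved part does so for at most two.

\begin{lem}\label{finite}
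For each $\eta>0$, only finitely many configurations satisfy
\begin{equation}\label{curved}
\int_{\Sigma'_\tau}\frac{d\sigma}{r_\bx r_\by}\geq\eta .
\end{equation}
\end{lem}

\begin{proof}
By H\"older's inequality and \eqref{L32}, such a configuration has $|\Sigma_\tau'|\geq c\eta^3$.

The gradient of a smooth function vanishes almost everywhere on its zero set. Applying this repeatedly, we see that all derivatives of $\varphi_\tau|_\pO$ of positive order vanish at almost every $\bz\in\Sigma_\tau$. If such a $\bz$ is off the axis, then $\pO$ and the level surface of $\varphi_\tau$ through $\bz$ have the same Taylor series as graphs over their common tangent plane.

Now suppose that $|\Sigma'_\tau\cap\Sigma'_{\tilde\tau}|>0$. At some point, a nonplanar level surface of $\varphi_\tau$ and one of $\varphi_{\tilde\tau}$ then have the same Taylor series. They are analytic, so they share an open piece, and the irreducible quadrics containing them coincide. A hyperboloid of revolution of two sheets determines its foci, and a circular cone determines its apex and axis. Thus $\tilde\tau$ is $(\bx,\by,\be)$ or $(\by,\bx,-\be)$.

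Consequently, for any finite family of configurations, almost every point of $\pO$ lies in at most two of the sets $\Sigma_\tau'$. At most $2|\pO|/(c\eta^3)$ configurations can satisfy \eqref{curved}.
\end{proof}

\section{Imaging with few incident directions}\label{few}

This section gives conditions on the domain under which no escaping sequence exists.

\subsection{One direction}

The constants in the next theorem do not depend on $\Theta$, which may consist of a single direction.

\begin{thm}\label{one}
\begin{enumerate}
\item If $\Omega$ is convex or $\pO$ is real analytic, then $\err(\K,\Theta;X)\leq C\K^{-1}$ for all $\K$ and $\Theta$.
\item Suppose that $\bM=\bI$, or that every plane meets $\pO$ in a set of zero area. Then there is a finite set $\mathcal{E}\subset X$ such that, for each compact $X'\subset X\setminus\mathcal{E}$, we have $\err(\K,\Theta;X')\leq C_{X'}\K^{-1}$ for all $\K$ and $\Theta$.
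\end{enumerate}
If $\bM=\bI$, both bounds hold with $\K^{-2}$ in place of $\K^{-1}$.
\end{thm}

\begin{proof}
For the first assertion it suffices, by \eqref{mass}, to show that every mirror set has zero area. In a convex domain $\bu_\bx\cdot\nu>0$ and $\bu_\by\cdot\nu\geq0$, so this follows from \eqref{reflection}. If $\pO$ is analytic and $|\Sigma_\tau|>0$, then $\varphi_\tau$ is constant on the connected surface $\pO\setminus\{\by\}$, and by continuity on $\pO$. But the half-lines $\{\bx-t\be\}_{t\geq0}$ and $\{\by+t\be\}_{t\geq0}$ meet $\pO$ at points where $\varphi_\tau=-1$ and $\varphi_\tau=1$ respectively.

For the second assertion, let $\mathcal{T}$ be the finite set of configurations that satisfy \eqref{curved} with $\eta=\min(c_1,\frac12)$. Let $\mathcal{E}$ be the set of their first entries. It suffices to show that the limit $\tau$ of every escaping sequence belongs to $\mathcal{T}$. If planes meet $\pO$ in sets of zero area, then $|\Sigma_\tau^0|=0$ and this follows from \eqref{mass}.

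Let $\bM=\bI$, so that $\by\neq\bx$. The set $\Sigma_\tau^0$ lies in the plane bisecting the segment $[\bx,\by]$. On it $r_\bx=r_\by$, $\nu=\pm\be$ and $\cos\alpha=\bu_\bx\cdot\be>0$. The radial projection maps this plane bijectively onto a hemisphere, so
$$
\int_{\Sigma_\tau^0}\frac{\sin\alpha\cos\alpha}{r_\bx^2}\,d\sigma\leq2\pi\int_0^{\pi/2}\sin^2\alpha\,d\alpha=\frac{\pi^2}2 .
$$
We use \eqref{Bmirror} on $\Sigma_\tau^0$ and the bound $|\tr(\bB_\by^T\bB_\bx\bP_\theta)|\leq2$ on $\Sigma_\tau'$. This gives
$$
\Phi_\theta(\tau)\leq\int_{\Sigma_\tau^0}\frac{\|\bB_\bx\bP_\theta\|^2}{r_\bx^2}\,d\sigma+\frac{\pi^2}2+2\int_{\Sigma_\tau'}\frac{d\sigma}{r_\bx r_\by}.
$$
The part of $\pO$ where $\bu_\bx\cdot\be<0$ is disjoint from $\Sigma_\tau^0$. By \eqref{Bnorm} and \eqref{area}, it contributes at least $\int_{\bv\cdot\be<0}2|\theta\cdot\bv|\,d\bv=2\pi$ to $E_\theta(\bx)$. Hence, for every $\theta$,
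$$
E_\theta(\bx)-\Phi_\theta(\tau)\geq2\pi-\frac{\pi^2}2-2\int_{\Sigma_\tau'}\frac{d\sigma}{r_\bx r_\by}.
$$
Since $2\pi-\pi^2/2>1$, inequality \eqref{beats} forces $\tau\in\mathcal{T}$. The last statement follows from Theorem \ref{bias}.
\end{proof}

Exhausting $\Omega$ by compact sets and using Theorem \ref{bias} and Proposition \ref{rigid}, we find that the order $\K^{-2}$ cannot be improved in any domain.

\begin{cor}
Let $\bM=\bI$ and let $\Theta$ be a fixed balanced illumination. For almost every $\bx\in\Omega$,
$$
\lim_{\K\to\infty}\K^2\err(\K,\Theta;\{\bx\})=\tfrac13\big|\mathbf{W}_\Theta(\bx)^{-1}\nabla E(\bx)\big|>0 .
$$
\end{cor}

\subsection{Three directions in star-shaped domains}

We say that $\Omega$ is \emph{strictly star-shaped} with respect to $\bx$ if $\bu_\bx\cdot\nu>0$ on $\pO$. The boundary of such a domain may contain many pieces of confocal hyperboloids, and on those nearer to $\by$ the weight $1/(r_\bx r_\by)$ exceeds $1/r_\bx^2$. The next lemma shows that the rest of the boundary always outweighs this gain.

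\begin{lem}\label{star}
If $\Omega$ is strictly star-shaped with respect to $\bx$ and $\tau=(\bx,\by,\be)$ has $\by\neq\bx$, then
$$
\int_{\Sigma_\tau}\frac{1+\cos^2\alpha}{r_\bx r_\by}\,d\sigma\leq E(\bx)-\frac12 .
$$
\end{lem}

\begin{proof}
Both sides are invariant under similarities, so let $\bx=0$ and $\by=\be$. Let $t$ be the polar angle measured from $\be$, and $\psi$ the azimuth. The boundary is a graph $r_\bx=e^{f}$ with $f\in C^\infty(\Sp)$, and $\cos\alpha=(1+|\nabla f|^2)^{-1/2}$. Thus
$$
\frac{1+\cos^2\alpha}{r_\bx^2}\,d\sigma=\Lambda\sin t\,dt\,d\psi,\qquad\Lambda:=\cos\alpha+\frac1{\cos\alpha}\geq\max\Big(2,\sqrt{3+f_t^2}\Big).
$$
The integral in the lemma minus $E(\bx)$ equals $\iint q\,dt\,d\psi$, where
$$
q:=\Lambda\sin t\,\Big(\frac{r_\bx}{r_\by}\mathbf{1}_{\Sigma_\tau}-1\Big).
$$
We estimate $\int_0^\pi q\,dt$ for fixed $\psi$. A prime denotes $d/dt$.

\emph{Geometry of a meridian.} For $0<t<\pi$, let $2b\in(0,\pi-t)$ be the angle at $\bz$ of the triangle with vertices $\bx,\by,\bz$. The law of sines gives $r_\bx=\sin(t+2b)/\sin2b$ and $r_\by=\sin t/\sin2b$. Hence the phase $\varphi=r_\bx-r_\by$ satisfies
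\begin{equation}\label{phi}
\varphi=\frac{\cos(t+b)}{\cos b}\leq\cos t .
\end{equation}
Since $\bu_\by=\cos2b\,\bu_\bx+\sin2b\,\bu_\bx'$ and $\bz'=r_\bx(f_t\bu_\bx+\bu_\bx')$,
$$
\varphi'=(\bu_\bx-\bu_\by)\cdot\bz'=\sin(t+2b)\,(f_t\tan b-1).
$$
Now $0\leq\sin t\sin(t+2b)\leq\cos^2b$, and $|f_t\tan b-1|\leq\Lambda(\frac13+\tan^2b)^{1/2}$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{cost}
\sin t\,|\varphi'|\leq\Lambda\Big(\cos^2b-\frac23\cos^4b\Big)^{1/2}\leq\frac\Lambda\beta,\qquad\beta:=\sqrt{\frac83}.
\end{equation}
Off $\Sigma_\tau$ we have $q=-\Lambda\sin t$. On $\Sigma_\tau$ we have $\varphi'=0$, and $\cos\alpha=\sin b$ because $\nu$ is parallel to $\bu_\bx-\bu_\by$. Using $r_\bx/r_\by-1=\varphi\sin2b/\sin t$, we obtain
\begin{equation}\label{gain}
q=2(1+\sin^2b)\cos b\;\varphi=2(1+\sin^2b)\cos(t+b)\qquad\text{on }\Sigma_\tau .
\end{equation}

\emph{The range $\pi/2<t<\pi$.} Here $q\leq2\cos t$ on $\Sigma_\tau$ by \eqref{gain}, and $q\leq-2\sin t$ elsewhere. So
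$$
\int_{\pi/2}^\pi q\,dt\leq-2\int_{\pi/2}^\pi\min(\sin t,|\cos t|)\,dt=-(4-2\sqrt2).
$$

\emph{The range $0<t<\pi/2$.} We subtract an exact derivative, as in the method of calibrations. Let $\Psi:=\beta\sin^2t\,\varphi_+$, where $\varphi_+=\max(\varphi,0)$. This function is Lipschitz on $[0,\pi/2]$. It vanishes at $0$, and at $\pi/2$ by \eqref{phi}. Almost everywhere off $\Sigma_\tau$, inequality \eqref{cost} gives
$$
q-\Psi'\leq-\Lambda\sin t+\beta\sin^2t\,|\varphi'|\leq0 .
$$
The maximum of $2(1+\sin^2b)\cos b$ is $\frac43\beta$, attained at $\cos^2b=\frac23$. So on $\Sigma_\tau$, by \eqref{gain} and \eqref{phi},
$$
q-\Psi'\leq\beta\Big(\frac43-\sin2t\Big)\varphi_+\leq\beta\Big(\frac43-\sin2t\Big)\cos t .
$$
The last expression is nonnegative, so it bounds $q-\Psi'$ almost everywhere on $(0,\pi/2)$. Integrating, we get $\int_0^{\pi/2}q\,dt\leq\frac23\beta$.

Altogether, $\iint q\,dt\,d\psi\leq-2\pi\big(4-2\sqrt2-\frac23\beta\big)$. As $4-2\sqrt2>1.171$ and $\frac23\beta<1.089$, this is less than $-\frac12$.
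\end{proof}

\begin{thm}\label{three}
Let $\bM=\bI$, and let $\Omega$ be strictly star-shaped with respect to each point of $X$. Then $\err(\K,\Theta;X)\leq C\K^{-2}$ for all $\K$ and all balanced $\Theta$. In particular, any three orthogonal directions suffice.
\end{thm}

\begin{proof}
Suppose that $\tau$ is the limit of an escaping sequence with balanced $\Theta_k$. Then $\by\neq\bx$ by Lemma \ref{escape}. Average the first inequality in \eqref{Bmirror} over $\Theta_k$ and apply Lemma \ref{star}. This gives
$$
\langle\Phi_\theta(\tau)\rangle_{\Theta_k}\leq\frac23\int_{\Sigma_\tau}\frac{1+\cos^2\alpha}{r_\bx r_\by}\,d\sigma\leq\langle E_\theta(\bx)\rangle_{\Theta_k}-\frac13,
$$
which contradicts \eqref{beats}.
\end{proof}

\section{Imaging in arbitrary domains}\label{many}

We now make no geometric assumption, allow any tensor $\bM$, and ask for one illumination that serves every position in $X$ over a band of wavenumbers.

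\subsection{Logarithmically many directions suffice}

\begin{thm}\label{upper}
There is a constant $C$ with the following property. Let $K\geq2$ and $n\geq C\log K$, and let $\Theta$ consist of $n$ independent, uniformly distributed directions. Then, with probability at least $1-1/K$,
$$
\err(\K,\Theta;X)\leq C\K^{-1}\qquad\text{for all }\K\in[1,K].
$$
If $\bM=\bI$, the bound holds with $\K^{-2}$ in place of $\K^{-1}$.
\end{thm}

\begin{proof}
Put $\eta=c_0/(4C_1)$, with $c_0$ from Lemma \ref{spot} and $C_1$ from \eqref{IJ}. The mean $\bJ(\xi):=\mathbb{E}\,\bJ_\Theta(\xi)$ is the Fourier transform of a smooth density on $\Sp$. So there is $L$ such that $\|\bJ(\xi)\|\leq\eta$ for $|\xi|\geq L$.

For fixed $\xi$, apply Hoeffding's inequality to the real and imaginary parts of the nine entries. It shows that $\|\bJ_\Theta(\xi)-\bJ(\xi)\|>\eta$ with probability at most $36e^{-n\eta^2/36}$. The function $\bJ_\Theta-\bJ$ has Lipschitz constant at most $3$, and the ball $|\xi|\leq K\diam\Omega$ has an $(\eta/3)$-net of at most $C'K^3$ points. So for $n\geq C\log K$, with probability at least $1-1/K$,
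$$
\|\bJ_\Theta(\xi)\|\leq3\eta\qquad\text{whenever }L\leq|\xi|\leq K\diam\Omega .
$$
On this event, \eqref{IJ} gives $\cI_{\K,\Theta}(\by,\bx)\leq\frac34c_0$ for $\K\leq K$ and $|\by-\bx|\geq L/\K$. By Lemma \ref{spot}, no such $\by$ is a maximizer if $\K\geq\K_0$. For $\K<\K_0$ it is enough to enlarge $C$. The isotropic case follows from Theorem \ref{bias}.
\end{proof}

\subsection{Logarithmically many directions are necessary}

In the following theorem the domain is chosen before the illumination, and it does not depend on $n$ or $\K$.

\begin{thm}\label{lower}
Let $\Omega_0$ be a bounded domain with connected smooth boundary, let $\bx\in\Omega_0$ and $A\geq1$, and let $\bM$ be any polarization tensor. There are a smooth domain $\Omega\subset\Omega_0$ that is diffeomorphic to $\Omega_0$ and contains $\bx$, a point $\by\in\Omega\setminus\{\bx\}$, and a constant $C$ with the following property. For every $n$, every illumination $\Theta$ with $n$ directions and every $\K_1\geq C$, there is $\K\in[\K_1,C12^n\K_1]$ such that
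\begin{equation}\label{ghost}
\cI_{\K,\Theta}(\by,\bx)>A\max_{|\by'-\bx|\leq|\by-\bx|/2}\big|\cI_{\K,\Theta}(\by',\bx)\big| .
\end{equation}
In particular, $\err(\K,\Theta;\{\bx\})>|\by-\bx|/2$.
\end{thm}

\begin{proof}
Let $\be$ be a unit eigenvector of $\bM$. After a dilation we may assume that $\Omega_0$ contains the closed ball of radius $2$ about $\bx$. Put $\by=\bx+\be$ and $\varphi=r_\bx-r_\by$. Let $h>0$ be small. Until $h$ is fixed, constants do not depend on it.

\emph{Confocal sheets.} Let $\psi$ be the azimuth about the axis $\bx+\RR\be$. Off the axis, $(\varphi,r_\by,\psi)$ are smooth coordinates, subject to $|\varphi|<1$ and $2r_\by+\varphi>1$. Consider the coordinate box and its leaves
$$
Q:=\{1-2h^3\leq\varphi\leq1-h^3,\ h\leq r_\by\leq2h,\ 0\leq\psi\leq\pi\},\qquad S_a:=Q\cap\{\varphi=a\}.
$$
From $(\varphi+r_\by)^2=r_\bx^2=1+2r_\by\,\be\cdot\bu_\by+r_\by^2$ we get
$$
\be\cdot\bu_\by=\varphi-\frac{1-\varphi^2}{2r_\by}=1-O(h^2)\qquad\text{on }Q .
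$$
Thus $\bu_\bx$ and $\bu_\by$ are both $\be+O(h)$ on $Q$. The normal of $S_a$ lies in the meridian plane and is orthogonal to $\bu_\bx+\bu_\by$. So it equals $\pm\be_\perp+O(h)$, where $\be_\perp$ is the unit vector pointing away from the axis. Computed with this normal, by \eqref{BTB},
$$
\bB_\by^T\bB_\bx=\bP_\be-\bw\bw^T+O(h),\qquad\bw=\be_\perp\ \text{ or }\ \bw=\be\times\be_\perp .
$$
In both cases the mean of $\bw\bw^T$ over $0\leq\psi\leq\pi$ is $\frac12\bP_\be$, and the measure $d\sigma/(r_\bx r_\by)$ on $S_a$ is uniform in $\psi$. Since $\be$ is an eigenvector, $\bP_\be\bM$ is symmetric and $\bP_\be\bM\geq\lambda\bP_\be$. Hence $\tr(\bP_\be\bM\bP_\theta)\geq\lambda\tr(\bP_\be\bP_\theta)\geq\lambda$. Also $r_\bx r_\by\leq4h$ on $Q$. For small $h$ and every $\theta$ it follows that
\begin{equation}\label{sheet}
m_a(\theta):=\int_{S_a}\frac{\tr(\bB_\by^T\bB_\bx\bM\bP_\theta)}{r_\bx r_\by}\,d\sigma\geq\frac\lambda4\int_{S_a}\frac{d\sigma}{r_\bx r_\by}\geq\frac{\lambda|S_a|}{16h}.
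\end{equation}

\emph{The domain.} The areas $|S_a|$ are $O(h^2)$, and for each $h$ they have a positive lower bound. So we can choose levels $a_1<\dots<a_{2p}$ with
$$
1\leq\sum_{l=1}^{2p}|S_{a_l}|\leq2 .
$$
The plates $Q\cap\{a_{2l-1}\leq\varphi\leq a_{2l}\}$, $1\leq l\leq p$, are disjoint closed coordinate boxes. Their boundaries consist of the chosen leaves and of disjoint parts of the four lateral faces of $Q$. These faces have total area $O(h^2)$.

Remove the plates from $\Omega_0$. Then remove $p$ thin disjoint tubes, each joining one plate to $\partial\Omega_0$, and round off all edges. This can be done outside the balls $|\bz-\bx|\leq\frac34$ and $|\bz-\by|\leq h/2$, while adding and deleting boundary of total area at most $h^2$. Each plate with its tube is a cell attached to $\partial\Omega_0$ along a disc. The resulting smooth domain $\Omega$ is therefore diffeomorphic to $\Omega_0$. Its boundary differs from $\partial\Omega_0\cup\bigcup_lS_{a_l}$ by a set of area $O(h^2)$ that avoids the two balls.

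\emph{The two peaks.} The area of $\pO$ is bounded independently of $h$. If $|\by'-\bx|\leq\frac12$, then $r_\bx$ and $r_{\by'}$ are at least $\frac14$ on $\pO$. At the point $\by$, the surface $\partial\Omega_0$ contributes $O(1)$ to the integral in \eqref{Rapprox}, and the set of area $O(h^2)$ contributes $O(h)$. By Lemma \ref{kernel}, there is thus a constant $C_2$, independent of $h$, such that for all $\Theta$ and all $\K$ above a threshold $\K(h)$,
\begin{align}
\max_{|\by'-\bx|\leq1/2}|\cI_{\K,\Theta}(\by',\bx)|&\leq C_2,\label{true}\\
\cI_{\K,\Theta}(\by,\bx)&\geq\Big\langle\sum_{l=1}^{2p}\cos\big(\K(a_l-\theta\cdot\be)\big)\,m_{a_l}(\theta)\Big\rangle_\Theta-C_2 .\label{false}
\end{align}
Fix $h$ so small that $\lambda/(32h)>(A+1)C_2$.

\emph{Alignment of the phases.} Dirichlet's theorem states that, for any $N$ real numbers, some integer $k\in[1,12^N]$ multiplies each of them to within $\frac1{12}$ of an integer. Let $\K_1\geq\K(h)$, and apply this to the $N=n+2p$ numbers $\K_1\theta_j\cdot\be/2\pi$ and $\K_1a_l/2\pi$. For $\K=k\K_1$, each argument of a cosine in \eqref{false} is within $\pi/3$ of $2\pi\mathbb{Z}$, so each cosine is at least $\frac12$. By \eqref{sheet},
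$$
\cI_{\K,\Theta}(\by,\bx)\geq\frac\lambda{32h}-C_2>AC_2 .
$$
Together with \eqref{true}, this proves \eqref{ghost} with $C=\max(12^{2p},\K(h))$.
\end{proof}

Inequality \eqref{ghost} persists under small changes of $\K$, so the failure also occurs at nonresonant wavenumbers. By Lemma \ref{expansion}, it then holds for $\partial_T\mathcal{H}_f$ itself when $\rho$ is small. Both $\bx$ and $\by$ are fixed interior points, and are thus arbitrarily many wavelengths away from the boundary.

\begin{cor}\label{loglaw}
Let $\Omega$, $\bx$ and $\by$ be as in Theorem \ref{lower}, let $\bx\in X$, and let $0<d\leq|\by-\bx|/2$. Denote by $N(K)$ the least number of directions in an illumination $\Theta$ such that $\err(\K,\Theta;X)\leq d$ for all $\K\in[\sqrt K,K]$. Then, for all large $K$,
$$
\frac{\log K}{2\log12}-C\leq N(K)\leq C\log K .
$$
\end{cor}

\begin{proof}
The upper bound follows from Theorem \ref{upper}. Theorem \ref{lower} with $\K_1=\sqrt K$ shows that $C12^{N(K)}>\sqrt K$.
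\end{proof}

\subsection{Directions tuned to the wavenumber}

It is essential in Corollary \ref{loglaw} that one illumination serves a whole band.

\begin{prop}
Let $\bM=\bI$. For every $\Omega$ and $X$ there is an integer $n$ such that, for each $\K$, some illumination $\Theta_\K$ with $n$ directions satisfies $\err(\K,\Theta_\K;X)\leq C\K^{-2}$.
\end{prop}

\begin{proof}
Let $\bd_1,\dots,\bd_p$ be the nonzero vectors $\by-\bx$ that arise from the finite set $\mathcal{T}$ in the proof of Theorem \ref{one}. Choose orthonormal vectors $\bv,\bw$ with $\bw\cdot\bd_l\neq0$ for all $l$. Let $\Theta_\K$ consist of the $2^p$ directions
$$
\cos(s_I/\K)\,\bv+\sin(s_I/\K)\,\bw,\qquad s_I:=\sum_{l\in I}\frac\pi{\bw\cdot\bd_l},\qquad I\subset\{1,\dots,p\}.
$$
Each of them, multiplied by $\K$, equals $\K\bv+s_I\bw+O(\K^{-1})$. Hence, uniformly for $|\bd|\leq\diam\Omega$,
$$
\|\bJ_{\Theta_\K}(\K\bd)\|=\sqrt2\,\prod_{l=1}^p\Big|\cos\frac{\pi\,\bw\cdot\bd}{2\,\bw\cdot\bd_l}\Big|+O(\K^{-1}).
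$$
Along an escaping sequence, $\by_k-\bx_k$ would tend to some $\bd_l$. By \eqref{IJ} the maximum of the image would then tend to zero, contrary to Lemma \ref{spot}.
\end{proof}

\section{Conclusions}\label{conc}

The number of directions that the filtered topological derivative needs is governed by the mirror sets of the measurement boundary. For an isotropic inclusion it is one at all but a discrete set of positions, and at most three wherever the domain is strictly star-shaped with respect to the inclusion. For any inclusion it is one in convex and real analytic domains. In the worst case it grows like the logarithm of the largest wavenumber to be covered.

These results concern noise-free data, a single contrasting parameter, and the limit $\rho\to0$ taken at each wavenumber. We have not decided whether a single arbitrary direction always suffices in star-shaped domains. For an anisotropic inclusion in a nonconvex domain whose boundary has flat parts, we have proved only the logarithmic bound.

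\appendix

\section{Proof of Lemma \ref{kernel}}\label{app}

Let $V_\K[\phi](\by):=\int_\pO e^{-i\K r_\by}r_\by^{-1}\phi\,d\sigma$ for $\by\in\Omega$. We use two facts from potential theory \cite[Chapter 2]{CK}. First, for a H\"older continuous density, $V_\K[\phi]$ and its gradient extend continuously to $\overline\Omega$, and
\begin{equation}\label{holder}
\sup_\Omega|\nabla V_0[\phi]|\leq C\|\phi\|_{C^{0,1/2}(\pO)} .
\end{equation}
Second, $\nabla\cdot V_\K[\,\mathbf{j}\,]=V_\K[{\rm div}_\pO\,\mathbf{j}\,]$ for every smooth tangential field $\mathbf{j}$. For such a field it follows that
\begin{equation}\label{potential}
\int_\pO\overline{\bG_\by}^{\,T}\mathbf{j}\,d\sigma=
\begin{cases}
V_\K[\,\mathbf{j}\,](\by)+\K^{-2}\nabla V_\K[{\rm div}_\pO\,\mathbf{j}\,](\by)&\text{(permeable)},\\
i\K^{-1}\nabla\times V_\K[\,\mathbf{j}\,](\by)&\text{(dielectric)}.
\end{cases}
\end{equation}
Take $\mathbf{j}=\bP_\nu\bG_\bx\mathbf{p}$, where $\mathbf{p}$ is a unit vector and $\bx\in X$. The left side of \eqref{potential} is then $\cR_\K(\by,\bx)\mathbf{p}$, which gives the continuous extension. The integral in \eqref{Rapprox} is continuous in $\by$ by \eqref{L32}. So it suffices to prove \eqref{Rapprox} uniformly for $\by\in\Omega$.

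Let $\chi(\bz)=\chi_0(\K(\bz-\by))$, where $\chi_0:\RR^3\to[0,1]$ is smooth, equals $1$ on the unit ball and is supported in the ball of radius $2$. Then $\|\chi\mathbf{j}\|_{C^m(\pO)}\leq C\K^m$ for $m=0,1,2$.

\emph{The part near $\by$.} Let $\phi$ be supported in $\{r_\by\leq2/\K\}$, with $|\phi|\leq1$ and $|\nabla_\pO\phi|\leq\K$. Then $|V_\K[\phi](\by)|\leq C/\K$. The function $(e^{-i\K r}-1)/r$ has derivative at most $\K^2/2$ in modulus, and the support of $\phi$ has area $O(\K^{-2})$. Hence $\nabla V_\K[\phi]-\nabla V_0[\phi]=O(1)$. Since $\|\phi\|_{C^{0,1/2}}\leq C\K^{1/2}$, estimate \eqref{holder} gives $|\nabla V_\K[\phi](\by)|\leq C\K^{1/2}$. Apply these bounds to fixed multiples of the components of $\chi\mathbf{j}$ and of $\K^{-1}{\rm div}_\pO(\chi\mathbf{j})$. By \eqref{potential},
$$
\int_\pO\overline{\bG_\by}^{\,T}\chi\,\mathbf{j}\,d\sigma=O(\K^{-1/2}).
$$
The part of the integral in \eqref{Rapprox} with weight $\chi$ is $O(\K^{-1})$.

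\emph{The part away from $\by$.} Where $r_\by\geq1/\K$, formulas \eqref{Gmu} and \eqref{Geps} give
$$
\Big\|\bP_\nu\bG_\by-\frac{e^{i\K r_\by}}{r_\by}\bB_\by\Big\|\leq\frac C{\K r_\by^2}\leq\frac{C}{\K^{1/2}r_\by^{3/2}} .
$$
The corresponding difference for $\bx$ is $O(\K^{-1})$ on all of $\pO$. By \eqref{L32}, the parts of $\cR_\K$ and of the integral in \eqref{Rapprox} with weight $1-\chi$ differ by $O(\K^{-1/2})$. This proves \eqref{Rapprox}. It shows that $\cR_\K$ is uniformly bounded, and \eqref{IJ} follows. \qed

\end{document}
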